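# A Dimension-Free Bound for Left-Invertible Vandermonde Matrices over Commutative Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic theory of quadratic invariance recovers the coefficients of a polynomial from its values by means of a left-invertible Vandermonde matrix. Over a commutative ring, such a matrix with $n$ columns exists exactly when every residue field has at least $n$ elements. It cannot always be taken square, and the existence proof does not bound its number of rows. We show that $n+1$ rows suffice for every such ring, with no Noetherian or dimension hypothesis, and that this is optimal for each $n\ge3$. A refinement allows small residue fields when the Vandermonde determinants generate an invertible ideal, and it contains the known theorem on universal sets in Dedekind domains. The method also gives a local-global principle for polynomial ideals that contain enough monic polynomials. For example, if the values of a monic polynomial in one variable generate the unit ideal, then two of its values already do.

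## 1 Introduction

Polynomial interpolation replaces differentiation in many algebraic arguments. Over a field, $n$ distinct nodes determine a polynomial of degree less than $n$. Over a ring, the differences of the nodes need not be invertible, and recovering the coefficients may take more than $n$ values. This paper determines how many more.

The question arises in the work of Lessard and Lall [9] on decentralized control over commutative rings. Related questions have been studied in arithmetic. Sets of elements whose differences are all units were used by Lenstra [8] to construct Euclidean number fields. Volkov and Petrov [11] introduced *universal sets*, on which one can test whether a polynomial is integer-valued; see also [3]. Byszewski, Frączyk and Szumowicz [2] constructed universal sets with one spare node in every Dedekind domain. Frączyk and Szumowicz [4] showed that the spare node is needed in large degree for the ring of integers of every number field other than $\mathbb Q$.

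A second line of work asks when polynomials without a fixed divisor take coprime values. Bodin, Dèbes, König and Najib [1] prove such results for classes of rings that include unique factorization domains and Dedekind domains. There, coprime means having no common non-unit divisor. Left-invertibility needs the stronger conclusion that the values generate the unit ideal.

The closest earlier result known to us is the theorem of [2], whose proof depends on the ring being one-dimensional. We obtain the same number of nodes in every dimension.

The rest of this introduction recalls the link with quadratic invariance and the existing results. Section 2 treats dimension one and outlines the general argument, and Section 3 fixes notation. The main results are stated in Sections 4 and 5, illustrated in Section 6, and proved in Section 7. Section 8 is a summary.

### 1.1 Quadratic invariance and interpolation

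Let $G$ be a matrix over a commutative ring $R$, and let $S$ be an $R$-module of matrices of the transposed size. The module $S$ is **quadratically invariant** (QI) under $G$ if $KGK\in S$ whenever $K\in S$. In [9, Theorem 6] this property is compared with invariance of $S$ under the map
$$\Phi(K)=K\operatorname{adj}(I-GK).$$
To pass from invariance to QI, one extracts the coefficient of $r^2$ from the values of $\Phi(rK)$. This calls for a left inverse of a Vandermonde matrix
$$V=\begin{bmatrix}1&r_1&\cdots&r_1^{n-1}\\ \vdots&\vdots&&\vdots\\ 1&r_N&\cdots&r_N^{n-1}\end{bmatrix}\in R^{N\times n}.$$
We call $r_1,\dots,r_N$ the *nodes* of $V$.

**Theorem 1** (see [9, Lemma 13]). *A left-invertible $N\times n$ Vandermonde matrix over $R$ exists for some $N$ if and only if every residue field of $R$ has at least $n$ elements.*

A residue field is a quotient of $R$ by a maximal ideal. The proof, credited in [9] to Goodwillie, places no bound on $N$. An example credited there to Speyer shows that $N=n$ may be impossible: over $\mathbb Z[\tfrac12(1+\sqrt{-11})]$, three columns require four rows.

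**Theorem 2** (see [2, Theorem 1.3]). *Every Dedekind domain has an $(n-1)$-universal set with at most $n+1$ elements.*

A subset of a domain $R$ is $(n-1)$-universal if every polynomial of degree less than $n$ over the fraction field that maps the subset into $R$ also maps $R$ into $R$.

These results lead to our question. *Is there a bound on $N$ in Theorem 1 that is independent of $R$, and what is the best one?*

## 2 The one-dimensional case

In dimension one, the nodes can be chosen successively, as in [2]. We include the argument to show where it stops working.

**Proposition 3.** *Suppose $R$ is a one-dimensional Noetherian domain whose residue fields all have at least $n$ elements. Then there are $n+1$ elements of $R$ that take at least $n$ distinct values modulo every maximal ideal.*

**Proof.** Suppose $1\le k\le n$ and we have distinct $r_1,\dots,r_k$ taking at least $k-1$ values modulo every maximal ideal. They take $k$ values except at the finitely many maximal ideals containing one of their differences. Each exceptional residue field has an unused class. The Chinese remainder theorem gives infinitely many elements lying in an unused class at each exceptional ideal. Choose $r_{k+1}$ among them, distinct from the earlier nodes. ∎

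In higher dimension the exceptional set is usually infinite. A new node chosen in this way lowers its dimension but need not remove it, so the resulting bound grows with the dimension of $R$.

Our approach is to solve the problem on localizations of $R$ and patch the solutions. Two solutions can be patched if a polynomial path of solutions joins them. The difficulty is to keep such paths available after repeated patching.

To do so, we adjoin an indeterminate $u$. The nodes $u^{-1},\dots,u^{-(n+1)}$ solve the problem over the ring of Laurent series. We show that Laurent *polynomial* solutions close to this one can be joined locally by paths that stay close to it. Closeness therefore survives patching. At the end we set $u=1$.

## 3 Algebraic preliminaries

All rings and algebras are commutative with identity, and $\mathbb F$ denotes a field. We write $M_a$ for the localization of a module or ring $M$ at the powers of $a$. An ideal is **invertible** if it is finitely generated and locally generated by a nonzerodivisor.

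We use two standard facts. First, if $a+b=1$, then the sequence
$$0\to M\to M_a\oplus M_b\to M_{ab}\tag{1}$$
is exact, where the last map is the difference. Second, Nakayama's lemma says that a finitely generated module $M$ with $M=\mathfrak aM$ is annihilated by an element of $1+\mathfrak a$.

Let $\Delta(x_1,\dots,x_n)=\prod_{i<j}(x_j-x_i)$ be the Vandermonde determinant. The **Vandermonde ideal** $\mathfrak D_n(R)$ is generated by all $\Delta(p)$ with $p\in R^n$. A prime $\mathfrak p$ contains $\mathfrak D_n(R)$ exactly when $R/\mathfrak p$ has fewer than $n$ elements. Thus the condition in Theorem 1 says that $\mathfrak D_n(R)=R$.

**Proposition 4.** *A matrix $V\in R^{N\times n}$ with $N\ge n$ is left-invertible if and only if its $n\times n$ minors generate $R$.*

**Proof.** Necessity follows from the Cauchy–Binet formula. Conversely, for each minor $\delta$, padding the corresponding adjugate with zero columns gives $L_\delta$ with $L_\delta V=\delta I$. If $\sum c_\delta\delta=1$, then $\sum c_\delta L_\delta$ is a left inverse. ∎

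Now let $J$ be an ideal of $R[X_1,\dots,X_N]$. For an $R$-algebra $B$ and $x\in B^N$, let $J(x)$ be the ideal of $B$ generated by the $F(x)$ with $F\in J$. Put
$$W(B)=\{x\in B^N \mid J(x)=B\}.$$
Equivalently, $x\in W(B)$ if no prime of $B$ contains all the $F(x)$. A homomorphism $B\to C$ of $R$-algebras maps $W(B)$ into $W(C)$.

## 4 Interpolation for rings

Our first result answers the question of the introduction.

**Theorem 5 (one extra row).** *For every ring $R$ and every $n\ge1$, the following are equivalent.*

1. *Every residue field of $R$ has at least $n$ elements.*
2. *There is a left-invertible $(n+1)\times n$ Vandermonde matrix over $R$.*

For $n\le2$, a square matrix with nodes among $0,1$ always works. For every $n\ge3$, the extra row can be necessary. Let $f\in\mathbb F_2[X]$ be the product of the polynomials $X^{2^k}-X$ with $2\le 2^k<n$, and put
$$R=\mathbb F_2[x,y,v,w]\big/\big(vf(x)+wf(y)-1\big).\tag{2}$$
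Since $f$ vanishes on every field of characteristic two with fewer than $n$ elements, $R$ satisfies condition 1.

The relation in (2) is linear in $v$ with coprime coefficients, so $R$ is a domain. It embeds in $\mathbb F_2[x,1/f(x)][y,w]$, so its units lie in $\mathbb F_2(x)$. By symmetry they also lie in $\mathbb F_2(y)$, and hence $1$ is the only unit. If $\Delta(r_1,\dots,r_n)$ were a unit, we would have $r_2-r_1=r_3-r_1=1$. Then $r_2=r_3$, a contradiction.

When $R$ has small residue fields, no Vandermonde matrix with $n$ columns is left-invertible. One may still ask for nodes whose minors generate as much as possible.

**Theorem 6 (small residue fields).** *Suppose $\mathfrak D_n(R)$ is finitely generated and locally principal. Then there is an $(n+1)\times n$ Vandermonde matrix $V$ whose $n\times n$ minors generate $\mathfrak D_n(R)$. If $\mathfrak D_n(R)$ is invertible, then for every $r\in R$ the row $(1,r,\dots,r^{n-1})$ is an $R$-linear combination of the rows of $V$.*

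Over a domain, the last conclusion makes the nodes an $(n-1)$-universal set. A Dedekind domain that is not a field is infinite, so its Vandermonde ideals are nonzero and therefore invertible. Theorem 6 thus contains Theorem 2.

## 5 Comaximal values for polynomials

The minors of an $(n+1)\times n$ Vandermonde matrix are monic polynomials in the nodes, and each node is absent from one of them. These two features are enough for a local-global principle.

**Theorem 7 (local-global principle).** *Let $J$ be an ideal of $R[X_1,\dots,X_N]$, with $N\ge1$. Suppose that for each $j$ it contains a monic polynomial $F_j$ that does not involve $X_j$. Then*
$$W(R)\ne\varnothing\quad\iff\quad W(R/\mathfrak m)\neq\varnothing\ \text{ for every maximal ideal }\mathfrak m.$$

Here a polynomial is **monic** if its largest monomial has coefficient $1$, in the lexicographic order with $X_N>\dots>X_1$. Taking $J=(f(X_1),f(X_2))$ gives the simplest case.

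**Corollary 8 (two values).** *Suppose $f\in R[X]$ is monic and its values on $R$ generate the unit ideal. Then $f(x)R+f(y)R=R$ for some $x,y\in R$.*

One value need not suffice. The values of $X^2+2$ generate the unit ideal of $\mathbb Z$, but none is a unit.

Without monicity there is no bound independent of the degree. Let $R$ be the ring of continuous complex functions on the unit sphere of $\mathbb C^{d+1}$, with coordinate functions $c_0,\dots,c_d$. Let $f=\sum c_iX^i$. The functions $f(0),\dots,f(d)$ have no common zero, so they generate $R$.

Now take any $x_1,\dots,x_d\in R$, bounded in modulus by $\rho$. Send a point $w$ of the closed polydisc of radius $\rho$ in $\mathbb C^d$ to the normalized coefficient vector of $\prod_i(X-w_i)$, and then apply $(x_1,\dots,x_d)$. By Brouwer's theorem this self-map has a fixed point. All the $f(x_i)$ vanish at the corresponding point of the sphere, so $d$ values never generate $R$.

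## 6 Examples

### 6.1 A finite test for quadratic invariance

Suppose $d\ge2$ and every residue field of $R$ has at least $d+1$ elements. Let $G$ have at most $d$ rows or at most $d$ columns. Since $K\operatorname{adj}(I-GK)=\operatorname{adj}(I-KG)K$, the polynomial
$$\Phi(rK)=rK+r^2\big(KGK-\operatorname{tr}(GK)K\big)+\cdots$$
has degree at most $d$ in $r$.

Apply Theorem 5 with $n=d+1$. Translating the nodes does not change the minors, so we may take one node to be $0$. A row of the left inverse then gives
$$KGK=\operatorname{tr}(GK)K+\sum_{j=1}^{d+1}\ell_j\,\Phi(r_jK),$$
with gains $r_j$ and weights $\ell_j$ in $R$ that depend only on $R$ and $d$.

Suppose $S$ is generated by $K_1,\dots,K_s$. By polarization, $S$ is QI as soon as $\Phi(r_jK)\in S$ for every $j$ and every $K$ of the form $K_i$ or $K_i+K_{i'}$ with $i<i'$. This is $(d+1)s(s+1)/2$ membership tests, regardless of the ring. When $2$ is a unit, the tests are also necessary, because QI then implies $\Phi(S)\subseteq S$ [9, Theorem 6]. For rings containing an infinite field, constant gains already work, so the content lies in the remaining rings.

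### 6.2 Products of rings

By Theorem 5, the condition that all residue fields have at least $n$ elements is the solvability of one fixed finite system of polynomial equations. It is therefore preserved by arbitrary direct products. Theorem 1 alone does not give this, since it allows $N$ to be unbounded over the factors.

### 6.3 Varieties without rational points

Let $R$ be an $\mathbb F_q$-algebra. It has no $\mathbb F_q$-algebra homomorphism to $\mathbb F_q$ exactly when the values of $X^q-X$ generate $R$. By Corollary 8, this holds if and only if
$$v(x^q-x)+w(y^q-y)=1$$
has a solution in $R$. In geometric terms, every affine $\mathbb F_q$-scheme without rational points maps to one fixed surface without rational points, the plane with its $q^2$ rational points removed.

## 7 Proofs of main results

### 7.1 Specialization of Laurent series

Fix $R$ and an ideal $J\subseteq R[X_1,\dots,X_N]$. The first lemma patches two points along a path. It uses the device of Quillen's patching argument [10].

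**Lemma 9.** *Let $B$ be an $R$-algebra and let $a,b\in B$ satisfy $a+b=1$. Let $A$ be a $B$-algebra, $M\subseteq A^N$ a $B$-submodule, and $v\in A^N$. Suppose*
$$x_0\in v+M_a,\qquad x_1\in(v+M_b)\cap W(A_b),\qquad \eta\in(v+M_{ab}[t])\cap W(A_{ab}[t]),$$
*with $\eta(0)=x_0$ and $\eta(1)=x_1$ over $A_{ab}$. Then there is $x\in v+M$ that lies in $W(A_b)$ and is congruent to $x_0$ modulo $b^2$ over $A_a$. If also $x_0\in W(A_a)$, then $x\in W(A)$.*

**Proof.** Expand the path at its two ends:
$$\eta(t)=x_0+\sum_{i\ge1}t^i\xi_i=x_1+\sum_{i\ge1}(1-t)^i\zeta_i,\qquad \xi_i,\zeta_i\in M_{ab}.$$
Choose $\nu$ so that every $b^\nu\xi_i$ comes from $M_a$ and every $a^\nu\zeta_i$ comes from $M_b$. Since $a^{\nu+2}$ and $b^{\nu+2}$ generate $B$, there is $c\in b^{\nu+2}B$ with $1-c\in a^{\nu+2}B$.

Then $\eta(c)$ is the image of an element of $x_0+b^2M_a$ and also of an element of $x_1+a^2M_b$. By (1), these two elements come from a single $x\in v+M$.

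Let $\mathfrak p$ be a prime of $A$. In the fraction field of $A/\mathfrak p$, the point $x$ equals $\eta(c)$ if $ab\notin\mathfrak p$, equals $x_1$ if $a\in\mathfrak p$, and equals $x_0$ if $b\in\mathfrak p$. Both membership claims follow. ∎

Write $B((u))$ for the ring of formal Laurent series, and put $z=u^{-1}$. A monic polynomial in $z$ is a unit of $B((u))$. Congruence modulo $u^m$ will mean that all entries of the difference lie in $u^mB[[u]]$.

A **shear** is a vector $\sigma(t,X)\in R[t,X]^N$ such that
$$\sigma(0,X)=X,\qquad \sigma(-t,\sigma(t,X))=X,\qquad \sigma(t,X)\equiv X \pmod{JR[t,X]}.$$
For example, if $F\in J$ does not involve $X_j$, then adding $tF(X)$ to the $j$th coordinate is a shear.

For $\lambda\in B$ and $x\in B^N$, the congruence gives $J(\sigma(\lambda,x))\subseteq J(x)$. Applying the inverse gives equality. Consequently a composite of shears
$$g(\lambda,x)=\sigma_s\big(\lambda_s,\cdots\sigma_1(\lambda_1,x)\cdots\big)$$
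permutes $W(B)$ for each $\lambda\in B^s$. Its inverse $g^{-1}(\lambda,x)$ is again polynomial in $(\lambda,x)$, and $g(0,x)=x$.

Fix $\beta\in R[z]^N$. We say that $\beta$ is **reachable over $B$** from $p\in W(B)$ if $g(\lambda,p)=\beta$ for some composite $g$ and some $\lambda\in B((u))^s$. It is then reachable over every $B$-algebra. For $m\ge1$, define
$$W_m(B)=\{q\in W(B[u^{\pm1}])\mid q\equiv\beta \bmod u^m\}.$$
The next lemma supplies paths between these approximations of $\beta$. It is essential that $m'$ is chosen before $q$.

**Lemma 10.** *Suppose $\beta$ is reachable over $B$ from $p$, and let $m\ge1$. There exist $m'\ge m$ and $q_0\in W_m(B)$ such that the following hold for every $B$-algebra $C$ and every $q\in W_{m'}(C)$.*

1. *Some $\eta\in W_m(C[t])$ equals $q_0$ at $t=0$ and $q$ at $t=1$.*
2. *Some $\theta\in W(C[t])$ equals $p$ at $t=0$ and $q|_{u=1}$ at $t=1$.*

**Proof.** Write $\beta=g(\lambda,p)$. Consider
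$$g(\lambda+\Lambda,\;p+X)\qquad\text{and}\qquad g^{-1}(\lambda+\Lambda,\;\beta+X)$$
as polynomials in $(\Lambda,X)$ over $B((u))$. Their constant terms are $\beta$ and $p$. Let $\kappa\ge0$ bound the pole orders of their finitely many coefficients. For every $\ell\ge0$, and for Laurent series over any $B$-algebra, we obtain
$$\begin{aligned}
(\mu,x)\equiv(\lambda,p) \bmod u^\ell&\implies g(\mu,x)\equiv\beta \bmod u^{\ell-\kappa},\\
(\mu,x)\equiv(\lambda,\beta) \bmod u^\ell&\implies g^{-1}(\mu,x)\equiv p \bmod u^{\ell-\kappa}.
\end{aligned}\tag{3}$$
Put $m'=m+2\kappa$. Truncate $\lambda$ to obtain $\mu\in B[u^{\pm1}]^s$ with $\mu\equiv\lambda \bmod u^{m'}$, and set $q_0=g(\mu,p)$. By (3), $q_0\in W_m(B)$.

Given $q$, let $y=g^{-1}(\mu,q)\in W(C[u^{\pm1}])$. By (3), $y\equiv p \bmod u^{m+\kappa}$. Hence $y$ is a polynomial in $u$ with $y(0)=p$.

In fact $y\in W(C[u])$. A prime containing $u$ cannot contain $J(y)$, because $p\in W(C)$. A prime not containing $u$ cannot contain it either, because $y\in W(C[u^{\pm1}])$.

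We may therefore substitute for $u$ in $y$ and remain in $W$. Define
$$\eta=g\big(\mu(u),\,y(tu)\big),\qquad \theta=g\big(t\mu(1),\,y(t)\big).$$
These lie in $W(C[t][u^{\pm1}])$ and $W(C[t])$, and they have the required endpoints. Finally, $y(tu)\equiv p \bmod u^{m+\kappa}$, so (3) gives $\eta\equiv\beta \bmod u^m$. ∎

**Proposition 11.** *Let $B$ be an $R$-algebra. Suppose $a_1,\dots,a_k$ generate the unit ideal of $B$, and $\beta$ is reachable over each $B_{a_i}$. Then $W_m(B)\neq\varnothing$ for every $m\ge1$. In particular, $W(B)\ne\varnothing$.*

**Proof.** We use induction on $k$, for all $B$ and $m$ at once. If $k=1$, then $B_{a_1}=B$, and Lemma 10 provides $q_0\in W_m(B)$.

If $k>1$, write $1=\sum c_ia_i$, and put $a=c_ka_k$ and $b=1-a$. The point $\beta$ is reachable over $B_a$, so Lemma 10 gives $m'$ and $q_0\in W_m(B_a)$. The elements $a_1,\dots,a_{k-1}$ generate the unit ideal of $B_b$, so the induction hypothesis gives $q\in W_{m'}(B_b)$.

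Part 1 of Lemma 10, with $C=B_{ab}$, gives a path in $W_m(B_{ab}[t])$ from $q_0$ to $q$. Apply Lemma 9 with
$$A=B[u^{\pm1}],\qquad v=\beta,\qquad M=u^mB[u]^N.$$
The result is an element of $W_m(B)$. Setting $u=1$ gives an element of $W(B)$. ∎

### 7.2 Interpolation for rings

In this subsection $N=n+1$ and $\beta=(z,z^2,\dots,z^{n+1})$. The ideal $J$ is generated by $\Delta_1,\dots,\Delta_{n+1}$, where $\Delta_j$ is the Vandermonde determinant of the variables other than $X_j$.

**Lemma 12.** *If $p\in B^n$ and $\Delta(p)$ is a unit of $B$, then $\beta$ is reachable over $B$ from $(p,0)$.*

**Proof.** Since $\Delta_{n+1}(p,0)=\Delta(p)$, we have $(p,0)\in W(B)$. Treat the coordinates in the order $j=n+1,n,\dots,1$, using the shear $X_j\mapsto X_j+t\Delta_j(X)$.

At step $j$, the other coordinates are $p_1,\dots,p_{j-1},z^{j+1},\dots,z^{n+1}$. Up to sign, each of their differences is a factor of $\Delta(p)$ or a monic polynomial in $z$. So the value of $\Delta_j$ is a unit of $B((u))$, and a suitable $t\in B((u))$ moves the $j$th coordinate to $z^j$. ∎

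**Proof of Theorem 5.** Condition 2 implies condition 1 by Proposition 4. Conversely, condition 1 gives finitely many Vandermonde determinants $a_1,\dots,a_k$ that generate $R$. By Lemma 12, $\beta$ is reachable over each $R_{a_i}$. Proposition 11 gives $r\in W(R)$. By Proposition 4, the Vandermonde matrix with nodes $r$ is left-invertible. ∎

**Proof of Theorem 6.** Write $\mathfrak D=\mathfrak D_n(R)$. We first find $p\in R^n$ such that
$$\mathfrak D=\Delta(p)R+\mathfrak D^2.\tag{4}$$
Every prime containing $\mathfrak D$ has a finite quotient and is therefore maximal. Hence the spectrum of $R/\mathfrak D^2$ is compact and has a basis of sets that are both open and closed.

At each of its points, the localization of $\mathfrak D$ is principal. By Nakayama's lemma it is generated by a single Vandermonde determinant. Since $\mathfrak D$ is finitely generated, the same determinant generates it nearby. We can thus write $R/\mathfrak D^2$ as a finite product $\prod R_i$, and choose $p^{(i)}\in R^n$ so that $\Delta(p^{(i)})$ generates $\mathfrak D$ at every prime belonging to $R_i$.

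Choose $p\in R^n$ with the same image as $p^{(i)}$ in each $R_i$. Then (4) holds at the primes containing $\mathfrak D$. At the other primes, both sides are the unit ideal. This proves (4).

Apply Nakayama's lemma to $\mathfrak D/\Delta(p)R$. We get $b\in\mathfrak D$ such that $a=1-b$ satisfies $a\mathfrak D\subseteq\Delta(p)R$. Finitely many Vandermonde determinants generate the unit ideal of $R_b$. By Lemma 12 and Proposition 11, $W_m(R_b)$ is nonempty for all $m$.

Since $ab\in\Delta(p)R$, the element $\Delta(p)$ is a unit of $R_{ab}$. So $\beta$ is reachable over $R_{ab}$ from $(p,0)$. Take $q\in W_{m'}(R_b)$ with $m'$ as in Lemma 10. Part 2 of that lemma gives a path in $W(R_{ab}[t])$ from $(p,0)$ to $q|_{u=1}\in W(R_b)$. Lemma 9, with $A=B=R$ and $M=R^{n+1}$, yields $r\in R^{n+1}$ that lies in $W(R_b)$ and is congruent to $(p,0)$ modulo $b^2$ over $R_a$.

We check that the inclusion $J(r)\subseteq\mathfrak D$ is an equality at each prime $\mathfrak p$. If $b\notin\mathfrak p$, then $J(r)_\mathfrak p=R_\mathfrak p$. If $b\in\mathfrak p$, then $a$ is a unit of $R_{\mathfrak p}$, so $b\in\mathfrak D_\mathfrak p=\Delta(p)R_\mathfrak p$. It follows that
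$$\Delta(r_1,\dots,r_n)\in\Delta(p)+b^2R_\mathfrak p\subseteq\Delta(p)\,(1+bR_\mathfrak p),$$
and this minor generates $\mathfrak D_\mathfrak p$. The first assertion is proved.

Now suppose $\mathfrak D$ is invertible, and let $\rho$ be any Vandermonde row. Membership in the row module of $V$ can be checked locally. At a given prime, some $n\times n$ submatrix $V'$ of $V$ has a determinant $\delta$ that generates $\mathfrak D$, and $\delta$ is a nonzerodivisor. By Cramer's rule, the entries of $\rho\operatorname{adj}(V')$ are Vandermonde determinants. So $\rho\operatorname{adj}(V')=\delta\ell$ for some row $\ell$. Multiplying by $V'$ and cancelling $\delta$ gives $\rho=\ell V'$. ∎

### 7.3 Comaximal values for polynomials

For a general ideal, coordinate shears may be unable to move a given point. We first move it along a curve.

Fix an integer $D\ge2$. Call $\gamma\in B[T]^N$ **steep** if each $\gamma_j$ is monic of degree $e_j$, with $e_1\ge1$ and $e_{j+1}\ge De_j$. On monomials of total degree less than $D$, the weights $e_j$ induce the lexicographic order. Hence $F(\gamma)$ is monic in $T$ whenever $\gamma$ is steep and $F$ is monic of total degree less than $D$.

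**Lemma 13.** *Let $J\subseteq\mathbb F[X_1,\dots,X_N]$ be generated by polynomials of total degree less than $D$. Suppose that for each $j$ some nonzero generator $F_j$ does not involve $X_j$. If $W(\mathbb F)\ne\varnothing$, then $W(\mathbb F[T])$ contains a steep vector.*

**Proof.** Fix $p\in W(\mathbb F)$. Let $w$ be the product of the finitely many monic irreducible $\pi\in\mathbb F[T]$ for which $\mathbb F[T]/(\pi)$ has fewer than $D$ elements. We show by induction on $N$ that some steep $\gamma\in W(\mathbb F[T])$ satisfies $\gamma\equiv p \bmod w$.

If $N=1$, then $F_1$ is a nonzero constant, and $\gamma=p+Tw$ works.

If $N>1$, expand the generators in powers of $X_N$. Their coefficients generate an ideal $J'\subseteq\mathbb F[X_1,\dots,X_{N-1}]$ that satisfies the same hypotheses, with the point $(p_1,\dots,p_{N-1})$. Let $\gamma'$ be the vector that the induction hypothesis gives for $J'$. Since $\gamma'$ is steep, $F_N(\gamma')\ne0$.

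For each irreducible factor $\pi$ of $wF_N(\gamma')$, we choose $\xi_\pi\in\mathbb F[T]/(\pi)$ such that some generator is nonzero at $(\gamma',\xi_\pi)$ modulo $\pi$. If $\pi$ divides $w$, take $\xi_\pi=p_N$. Otherwise, since $J'(\gamma')=\mathbb F[T]$, some generator $F$ has $F(\gamma',X_N)$ nonzero modulo $\pi$. This polynomial has degree less than $D$ over a field with at least $D$ elements, so we can take $\xi_\pi$ to be a non-root.

By the Chinese remainder theorem, there is a monic $\gamma_N$ with these residues and with degree at least $D\deg\gamma_{N-1}$. Modulo every other irreducible polynomial, $F_N(\gamma')$ is nonzero. Thus $\gamma=(\gamma',\gamma_N)$ has the required properties. ∎

**Proof of Theorem 7.** The forward implication follows by reduction. For the converse, the hypothesis shows that the values $F(p)$, with $F\in J$ and $p\in R^N$, generate $R$. Finitely many of them suffice. Replacing $J$ by a smaller ideal, we may therefore assume that it has finitely many generators, including $F_1,\dots,F_N$. Let $D\ge2$ exceed their total degrees.

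Adjoin a coordinate $T$, and put $\tilde J=JR[X,T]$. The associated solution set is $\tilde W(B)=W(B)\times B$. We will apply Proposition 11 to $\tilde J$.

Let $\mathfrak m$ be a maximal ideal. Lemma 13 gives a steep vector in $W((R/\mathfrak m)[T])$, which we lift to a steep $\gamma\in R[T]^N$. With new variables $Y=(Y_1,\dots,Y_N)$, consider
$$C=R[Y,T]\big/\big(F(Y+\gamma(T)) : F\in J\big).$$
The vector $Y+\gamma(T)$ is steep over $R[Y]$, so $F_1(Y+\gamma(T))$ is monic in $T$. Hence $C$ is a finitely generated $R[Y]$-module. By the choice of $\gamma$, we have $C=(\mathfrak m,Y)C$. Nakayama's lemma gives $Q\in1+(\mathfrak m,Y)R[Y]$ that annihilates $C$. Substituting $Y=X-\gamma(T)$, we obtain
$$E:=Q(X-\gamma(T))\in\tilde J,\qquad a:=Q(0)\notin\mathfrak m.$$

Now define
$$\sigma\big(t,(X,T)\big)=\big(X+\gamma(T+tE)-\gamma(T),\;T+tE\big).$$
This map preserves $X-\gamma(T)$, and hence $E$. It is therefore inverted by $t\mapsto -t$. It is also the identity at $t=0$ and modulo $E$, so it is a shear for $\tilde J$.

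At the point $(\gamma(0),0)$ we have $E=a$, so this point lies in $\tilde W(R_a)$. The shear with $t=z/a$ moves it to $(\gamma(z),z)$.

As $\mathfrak m$ varies, finitely many of the elements $a$ generate $R$. Choose $e_1,\dots,e_N$ with $e_{j+1}\ge De_j$, and with $e_j\ge\deg\gamma_j$ for each of the corresponding curves $\gamma$. Put
$$\beta=(z^{e_1},\dots,z^{e_N},z).$$

Starting from $(\gamma(z),z)$, use the shears $X_j\mapsto X_j+tF_j(X)$ in the order $j=N,\dots,1$. Before step $j$, the first $N$ coordinates are
$$\big(\gamma_1(z),\dots,\gamma_j(z),z^{e_{j+1}},\dots,z^{e_N}\big).$$
This vector is steep in $z$, so $F_j$ takes a unit value in $R_a((u))$. A suitable $t$ therefore moves the $j$th coordinate to $z^{e_j}$.

Thus $\beta$ is reachable over each of the chosen rings $R_a$. Proposition 11 gives $\tilde W(R)\ne\varnothing$, and hence $W(R)\neq\varnothing$. ∎

## 8 Summary

If a commutative ring admits a left-invertible Vandermonde matrix with $n$ columns, then it admits one with $n+1$ rows. For $n\ge3$, no smaller number works for all such rings. The bound extends to universal sets when the Vandermonde ideal is invertible, and the same method proves a local-global principle for ideals that contain a monic polynomial omitting each variable. The proofs bound the number of nodes, but we make no claim about their size or the cost of computing them.

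## Acknowledgments

The question grows out of the lemma of Goodwillie and the example of Speyer recorded in [9]. Patching, rescaling of the variable, and the use of monic polynomials at infinity come from the work on Serre's problem by Horrocks, Quillen and Suslin; see [6, 7, 10]. The steep substitution is Nagata's. Shears on complements of subvarieties of codimension two were used by Gromov [5] and Winkelmann [12].

## References

[1] A. Bodin, P. Dèbes, J. König, and S. Najib. The Hilbert–Schinzel specialization property. arXiv:2009.07254.

[2] J. Byszewski, M. Frączyk, and A. Szumowicz. Simultaneous $p$-orderings and minimizing volumes in number fields. *J. Number Theory*, 173:478–511, 2017. arXiv:1506.02696.

[3] P.-J. Cahen and J.-L. Chabert. Test sets for polynomials: $n$-universal subsets and Newton sequences. *J. Algebra*, 502:277–314, 2018.

[4] M. Frączyk and A. Szumowicz. On the optimal rate of equidistribution in number fields. arXiv:1810.11110.

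[5] M. Gromov. Oka's principle for holomorphic sections of elliptic bundles. *J. Amer. Math. Soc.*, 2:851–897, 1989.

[6] G. Horrocks. Projective modules over an extension of a local ring. *Proc. London Math. Soc.*, 14:714–718, 1964.

[7] T. Y. Lam. *Serre's Problem on Projective Modules*. Springer, 2006.

[8] H. W. Lenstra, Jr. Euclidean number fields of large degree. *Invent. Math.*, 38:237–254, 1977.

[9] L. Lessard and S. Lall. An algebraic approach to the control of decentralized systems. arXiv:1309.5414.

[10] D. Quillen. Projective modules over polynomial rings. *Invent. Math.*, 36:167–171, 1976.

[11] V. Volkov and F. Petrov. On the interpolation of integer-valued polynomials. *J. Number Theory*, 133:4224–4232, 2013.

[12] J. Winkelmann. On automorphisms of complements of analytic subsets in $\mathbb C^n$. *Math. Z.*, 204:117–127, 1990.
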